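# Resilient and constrained consensus on (F+1)-connected networks: The exact price of low connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-constrained linear agents on a known, synchronous, undirected network. At most $F$ agents in total are attacked, and the first transmission is attack-free. We consider deterministic protocols against malicious agents, and protocols with self-generated signature keys against polynomial-time Byzantine agents. For every $(F+1)$-connected graph and every validity requirement, we give a necessary and sufficient condition for exact finite-time agreement, and it is the same in both settings. If the initial states differ by at most $\delta$ in the maximum norm, the least worst-case distance between the agreed value and the normal initial states, over $\kappa$-connected graphs with $\kappa>F$, is exactly
$$\frac{\delta}{2}\Big\lfloor\frac{\kappa}{\kappa-F}\Big\rfloor .$$
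For $\kappa\le F$ no finite bound is possible. Combined with model predictive control, this gives constrained consensus on every $(F+1)$-connected graph for all stabilizable dynamics, with the origin interior to the input sets. Any known $\delta$ is allowed if the spectral radius is at most one, and a sufficiently small $\delta$ otherwise. No attack is assumed to be detected.

**Keywords:** Resilient consensus, Constrained consensus, Connectivity, Distributed MPC, Adversarial attacks

## 1 Introduction

A multi-agent system (MAS) withstands attacks by using redundant communication links, and a basic design question is how many are needed. Wei, Zhang, Zhang and Shi [1] proposed reducing the usual requirement from $(2F+1)$- to $(F+1)$-robustness for input-constrained linear agents. Their agents start with an attack-free broadcast, compare later broadcasts with earlier ones, and use distributed model predictive control (DMPC). Their analysis assumes that this comparison detects the attacks. However, an attacker whose false messages are consistent over time passes the test.

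The difficulty is greatest for unstable agents. With bounded inputs they can only join a trajectory that starts near their own, so they cannot retreat to a default trajectory. The influence of an undetected attacker must therefore be bounded.

We review related work on the two standard types of attacker.

*Malicious agents:* These send the same false message to all neighbors. Against $F$ of them, the weighted mean-subsequence-reduced algorithm needs $(F+1,F+1)$-robustness [2]. Khan, Naqvi and Vaidya [3] treat arbitrary algorithms with binary inputs. They show that agreement on a normal agent's input is possible exactly when the connectivity is at least $\lfloor 3F/2\rfloor+1$ and the minimum degree is at least $2F$. For message transmission between two agents, Franklin and Wright [4] attain $F+1$ paths using randomization and restricted overhearing.

*Byzantine agents:* These may send different messages to different neighbors. Without authentication, connectivity $2F+1$ is necessary [5], even if the output need only be within a bounded distance of the inputs [6]. Connectivity $F+1$ suffices for authenticated broadcast when everybody already knows all public keys [7]; see [8] for tight consensus conditions on digraphs. With self-generated keys and an unknown graph, reliable broadcast again needs $2F+1$ [9].

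This leaves the question behind [1] open. *Can message history and one attack-free broadcast give exact agreement, with bounded adversarial influence, at connectivity $F+1$?*

*Contributions:* We answer yes when the graph is known and $F$ bounds the total number of attacked agents. The locally bounded model of [1] is not covered. In the Byzantine case we assume unforgeable signatures, but no keys are distributed in advance.

- On every $(F+1)$-connected graph, we characterize the validity requirements under which agreement is possible (Theorem 1). The key fact is that at connectivity $\kappa>F$, linked consistent accounts of the network contain at most $\lfloor\kappa/(\kappa-F)\rfloor$ versions of each agent.
- We determine the optimal worst-case deviation at every connectivity. We also show that agreement on a genuine initial state, in any dimension, is possible on all $\kappa$-connected graphs exactly when $\kappa>3F/2$ (Theorem 2).
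- We obtain recursively feasible constrained consensus at connectivity $F+1$ for stabilizable agents. This includes unstable agents whose initial states are sufficiently close to each other (Theorem 3).

Section 2 formulates the problem. Sections 3 and 4 present the algorithms, and Section 5 analyzes them. Section 6 gives examples, and Section 7 concludes.

*Notations:* $\|\cdot\|$ is the maximum norm, $\|c\|_\Psi^2=c^{\rm T}\Psi c$, $\mathbf 1$ is the all-ones vector, and $\rho(A)$ is the spectral radius.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

The undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ has $M$ vertices, and $\mathcal N_v$ is the set of neighbors of $v$. The graph is *$\kappa$-connected* if $M>\kappa$ and deleting fewer than $\kappa$ vertices leaves it connected. It is *$\kappa$-robust* [2], with $\kappa<M$, if one of any two disjoint nonempty vertex sets contains a vertex with at least $\kappa$ neighbors outside that set. A $\kappa$-robust graph is $\kappa$-connected, since two components left by a smaller cut would violate the definition.

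Throughout, $F\ge1$. Unless stated otherwise, $\mathcal G$ is $\kappa$-connected with $\kappa>F$, and
$$g=\Big\lfloor\frac{\kappa}{\kappa-F}\Big\rfloor,\qquad d=gM. \tag{1}$$

### 2.2 Resilient consensus of the constrained MAS

Agent $i$ obeys
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad u_i(t)\in\mathcal U_i. \tag{2}$$
The pair $(A,B)$ is stabilizable, and $\mathcal U_i$ is compact with the origin in its interior. The agents know $\mathcal G$ and $F$. At each time $t$, every agent broadcasts a message, which its neighbors receive before time $t+1$.

At time $0$ all agents follow the protocol. From time $1$ on, an attacker controls the agents outside an unknown set $H$ of *normal* agents, where $|\mathcal V\setminus H|\le F$. It hears all broadcasts and knows the data and random bits of the agents it controls.

**Definition 1** (Attack models).

- *Model M.* An attacked agent sends an arbitrary message, the same one to all its neighbors. Missing or malformed messages are read as a fixed default. The attacker has unlimited computing power. Protocols are deterministic and must always succeed.
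- *Model B.* An attacked agent may send different messages to different neighbors. From time $1$ on, the attacker may also control any links, provided the remaining links between normal agents connect them. The attacker, and the computation of protocol messages, run in time polynomial in a security parameter. A signature scheme that is existentially unforgeable under chosen-message attack [10] is available. Inputs are rational, and protocols may fail with negligible probability.

The control objective is to satisfy the input constraints and achieve $x_i(t)-x_j(t)\to0$ for all $i,j\in H$. We reduce it to an agreement problem in which agent $v$ has an input $z_v\in\mathbb R^n$.

**Definition 2** (Specification). A specification consists of a set of *admissible* pairs $(z,H)$ and, for each of them, a set $\Gamma(z,H)$ of *acceptable* outputs. It is *solvable* if there are a protocol and a time $T$ such that, for every admissible pair and every attack, all normal agents output the same $y\in\Gamma(z,H)$ by time $T$.

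Two specifications are of particular interest.

1. *Deviation $\gamma$.* A pair is admissible if $\|z_u-z_v\|\le\delta$ for all $u,v\in\mathcal V$, where $\delta>0$ is known (and rational in Model B). An output is acceptable if $\|y-z_i\|\le\gamma$ for all $i\in H$. This is an exact-agreement variant of the $(\varepsilon,\delta,\gamma)$-agreement studied in [6].
2. *Genuine input.* All pairs are admissible, and $\Gamma(z,H)=\{z_v:v\in\mathcal V\}$. All these inputs predate the attack.

## 3 Coherent families and agreement algorithms

### 3.1 Coherent families

An *identity* is a possible version of an agent. It has a label in $\mathcal V$, an input, and possibly further data.

**Definition 3** (Configuration). A configuration $W=(\iota,H)$ assigns to each $v\in\mathcal V$ an identity $\iota(v)$ with label $v$, and specifies a set $H$ with $|\mathcal V\setminus H|\le F$. Its *core* is $\iota(H)$. Two configurations are *adjacent* if their cores intersect.

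A configuration determines a pair $(z,H)$, so we may speak of admissible configurations and their acceptable outputs.

**Definition 4** (Coherent family). A finite family of configurations is *coherent* if any two members $(\iota,H)$ and $(\iota',H')$ satisfy
$$v\in H\cap H',\ \ \iota(v)=\iota'(v)\quad\Longrightarrow\quad \iota(u)=\iota'(u)\ \text{ for all }u\in\mathcal N_v.$$
It is *connected* if it is connected under adjacency.

The following condition will characterize solvability.

> **(C)** Every connected coherent family of admissible configurations has an output that is acceptable for all its members.

All choices in the algorithms are made by fixed rules common to the agents.

### 3.2 Agreement algorithm for malicious agents

A normal agent $v$ broadcasts its input and then repeats what it hears:
$$X_v(0)=z_v,\qquad X_v(s+1)=\big(X_u(s)\big)_{u\in\mathcal N_v}. \tag{3}$$

A *record* $X$ of length $t$ consists of a set $H$ and a row of well-formed messages $X_v=(X_v(s))_{0\le s\le t}$ for each $v\in\mathcal V$. We require that $|\mathcal V\setminus H|\le F$, that $(X(0),H)$ is admissible, and that (3) holds for $v\in H$. A record is a configuration whose identities are its labeled rows. The records of a given length thus form a graph under adjacency, and distances refer to this graph. Truncation $X\mapsto X|_s$ keeps $H$ and does not increase distances.

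For each $H$ with $|\mathcal V\setminus H|\le F$, each $v\in H$ and each $u\in\mathcal V$, fix a shortest path from $v$ to $u$ whose vertices, except possibly the last, lie in $H$. It exists because $\kappa>F$. These paths include all single vertices and all edges. Let $\Omega_j$ be the set of walks obtained by concatenating at most $j$ of them, with $\Omega_0$ the set of single vertices. Put
$$P=|\Omega_{g+1}|\le (M+1)^{(F+2)(g+1)},\qquad t_p=p(3dM+1),\qquad T_{\rm M}=t_P+(g+1)M.$$

For $p\ge1$ and a record $X$ of length at least $t_p$, define
$$\Sigma_p^R(X)=\big\{X'|_{t_{p-1}}:\ X'\text{ has length }t_p,\ \operatorname{dist}(X',X|_{t_p})\le R\big\}.$$
Call $X$ *settled at $p$* if $\Sigma_p^d(X)=\Sigma_p^{3d}(X)$ and some output is acceptable for all members of this set. In that case define $y_p(X)$ recursively, by a rule depending only on $p$ and $\Sigma=\Sigma_p^d(X)$:

- If some $X'\in\Sigma$ is settled at some $q<p$, choose such a pair and set $y_p(X)=y_q(X')$.
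- Otherwise, choose an output acceptable for all members of $\Sigma$.

**Algorithm 1** (Agent $i$, Model M).

1. Follow (3) until time $T_{\rm M}$.
2. Choose a record $X$ of length $T_{\rm M}$ in which $i$ is normal and $X_i$ is the agent's own row.
3. Output $y_p(X)$ for the first $p$ at which $X$ is settled.

### 3.3 Agreement algorithm for Byzantine agents

Here an identity consists of a label, an input and a public key. Every signed text includes its type and the full identity of its signer. A *certificate* is a text, signed by an identity with label $v$, that lists one identity for each label in $\mathcal N_v$. Two certificates *conflict* if they have the same signer and different lists. An *endorsement* is a signed statement naming a certificate. We identify certificates that have the same text.

A conflict-free set $\mathcal K$ of certificates *supports* $(\iota,H)$ if, for every $v\in H$, it contains the certificate of $\iota(v)$ listing $\iota(\mathcal N_v)$. The supported configurations form a coherent family.

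Suppose $\mathcal K$ contains the certificates of all normal agents. It then supports the true configuration. Each normal agent can find the connected component of that configuration, because it is the only component having the agent's own identity in a core.

Agents forward every new validly signed text to all neighbors. A *phase* lasts $M$ steps. Hence a text held by one normal agent at the end of a phase is held by all normal agents at the end of the next.

**Algorithm 2** (Agent $i$, Model B).

1. At time $0$, generate a key pair and broadcast the resulting identity.
2. Certify the identities received at time $0$, and forward certificates for $2d$ phases.
3. For $1\le r\le d$, let $\mathcal K_i^r$ consist of the certificates held after phase $r$ for which no conflicting certificate is held after phase $2d-r$. Among all configurations supported by $\mathcal K_i^r$, admissible or not, take the component of the true one. Let $Y_i^r$ be its set of identities.
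4. Endorse the agent's own certificate and run $d$ further phases. After the $r$th of them, *accept* and endorse every held certificate that has endorsements from at least $r$ identities in $Y_i^r$.
5. Delete each accepted certificate that conflicts with another accepted one. Among the admissible configurations supported by the rest, take the component of the true one. Output a value acceptable for all its members.

The algorithm ends at time $T_{\rm B}=3gM^2+1$. Step 4 is the Dolev–Strong method [7] with nested key sets, an idea used in [11]. There, proofs of work limit the number of false identities. Here the limit will come from the graph.

## 4 DMPC for resilient consensus

Choose $K$ with $\rho(A+BK)<1$. Let $\mathcal T$ be a Lyapunov ellipsoid of $A+BK$, small enough that $K\mathcal T\subseteq\mathcal U_i$ for all $i$. Fix a horizon $N$ and a positive definite $\Psi$. Given an agreed value $y$, put $e_i(t)=x_i(t)-A^ty$. Using the pre-stabilizing parametrization of [12], as [1] does, define the problem $\mathcal P_i$:
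$$\begin{aligned}
\min_{c_0,\dots,c_{N-1}}\ &\sum_{k=0}^{N-1}\|c_k\|_\Psi^2\\
\text{s.t. }\ &\xi_0=e_i(t),\qquad \xi_{k+1}=(A+BK)\xi_k+Bc_k,\\
&K\xi_k+c_k\in\mathcal U_i\quad(0\le k<N),\qquad \xi_N\in\mathcal T .
\end{aligned}$$
Let $\mathcal C_i^N$ be the set of errors for which $\mathcal P_i$ is feasible. It contains $\mathcal T$.

**Algorithm 3** (Agent $i$).

1. Run Algorithm 1 or 2 with input $x_i(0)$ and the specification "deviation $g\delta/2$". Apply $u_i(t)=0$ until it ends, at time $T\in\{T_{\rm M},T_{\rm B}\}$.
2. At each $t\ge T$, solve $\mathcal P_i$ and apply $u_i(t)=Ke_i(t)+c_0^*$.

## 5 Theoretical analysis

### 5.1 Solvability analysis

We prove four lemmas and then the characterization. The first lemma shows that each new version of the network uses up $\kappa-F$ units of a budget of size $F$.

**Lemma 1.** *Let $W_0,W_1,\dots$ be a coherent family, listed so that each member after $W_0$ is adjacent to an earlier one. Call $W_j$, $j\ge1$, novel if it contains an identity that occurs in no earlier member. Then at most $g-1$ members are novel. Consequently, a connected coherent family has at most $g$ identities per label, at most $d$ identities in total, and diameter at most $d$.*

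**Proof.** Add the members one at a time. Let $Y$ be the set of identities seen so far, $U$ the union of the cores seen so far, and $\phi=|Y\setminus U|$. After $W_0$ we have $\phi\le F$. Adding a member that is not novel cannot increase $\phi$.

Suppose the next member $(\iota,H)$ is novel. The set $Z=\{v\in H:\iota(v)\in U\}$ is nonempty by adjacency. Let $\partial Z$ be the set of vertices outside $Z$ with a neighbor in $Z$. Coherence gives $\iota(Z\cup\partial Z)\subseteq Y$. By novelty, $Z\cup\partial Z\ne\mathcal V$. Thus $\partial Z$ is a vertex cut, and $|\partial Z|\ge\kappa$.

The identities $\iota(v)$ with $v\in\partial Z\cap H$ belonged to $Y\setminus U$, and they now leave it. An identity can enter $Y\setminus U$ only if its label lies outside both $H$ and $\partial Z$. The change in $\phi$ is therefore at most
$$|\mathcal V\setminus H|-|\partial Z\setminus H|-|\partial Z\cap H|\le F-\kappa.$$
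Since $\phi\ge0$, there are at most $\lfloor F/(\kappa-F)\rfloor=g-1$ novel members. Each adds at most one identity per label.

Finally, along a shortest path of configurations, choose a shared core identity for each consecutive pair. These identities are distinct, since a repetition would give a shortcut. The path thus has length at most $d$. ∎

In Model M, a row of length $t$ determines the neighboring rows only through time $t-1$, so families of records need not be coherent. The next lemma recovers coherence on a suitable time interval.

**Lemma 2.** *Under (C), every record $X$ of length $T_{\rm M}$ is settled at some $p\le P$.*

**Proof.** *Step 1: choice of $p$.* For a walk $\omega$, define the row $X_\omega$ reported along it as follows. For a single vertex $v$, it is $X_v$. If $\omega u$ extends $\omega$ by the vertex $u$, then $X_{\omega u}(s)$ is the $u$-component of $X_\omega(s+1)$. For $\omega\in\Omega_{g+1}$, this defines $X_\omega(s)$ for all $s\le t_P$.

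For each $p=0,\dots,P$, partition $\Omega_{g+1}$ according to the final vertex and the reported row through time $t_p$. These are $P+1$ successively finer partitions of a $P$-element set, so two consecutive ones coincide. Fix $p\ge1$ such that:

> (∗) If two walks in $\Omega_{g+1}$ end at the same vertex and their reported rows agree through $t_{p-1}$, then these rows agree through $t_p$.

*Step 2: replacing records by coherent ones.* Say that a record $X'$ of length $t_p$ is *traced* through time $\theta$ by walks $(\omega_u)_{u\in\mathcal V}$ if $\omega_u$ ends at $u$ and $X'_u(s)=X_{\omega_u}(s)$ for all $s\le\theta$.

Suppose $\theta\ge t_{p-1}+1$ and all $\omega_u\in\Omega_g$. Define $\widehat{X'}$ to have the same normal set $H'$ as $X'$, and the rows $X_{\omega_u}$ through time $t_p$. It agrees with $X'$ through $t_{p-1}$. We verify three properties.

(a) *$\widehat{X'}$ is a record.* Let $v\in H'$ and $u\in\mathcal N_v$. Rule (3) for $X'$ gives $X_{\omega_vu}(s)=X_{\omega_u}(s)$ for $s\le t_{p-1}$. By (∗) this holds through $t_p$, which gives (3) for $\widehat{X'}$.

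(b) *Replacement preserves adjacency and fixes $X|_{t_p}$.* Indeed, by (∗), row $u$ of $\widehat{X'}$ depends only on row $u$ of $X'$ through $t_{p-1}$, and not on the chosen walks.

(c) *The replacements form a coherent family.* There are finitely many. If two share a core row, then by (3) their neighboring rows agree through $t_p-1\ge t_{p-1}$. By (∗) these rows agree through $t_p$.

*Step 3: every record within distance $3d$ has a replacement.* Let $X^0=X|_{t_p},X^1,\dots,X^R$ be a path with $R\le3d$. We prove by induction that $X^r$ is traced through $t_p-rM$ by walks in $\Omega_{j_r}$, where $j_r\le g-1$ is the number of novel members of $\widehat{X^0},\dots,\widehat{X^r}$. Note that $t_p-rM\ge t_{p-1}+1$. For $r=0$, use single vertices.

Suppose $X^r$ is traced by $(\omega_u)$ and shares the core row of $v$ with $X^{r+1}$. For each $u$, let $\pi_u$ be the fixed path from $v$ to $u$ associated with the normal set of $X^{r+1}$. Applying (3) along $\pi_u$ recovers $X^{r+1}_u$ from $X^{r+1}_v=X^r_v$ with a delay of less than $M$. Thus $X^{r+1}$ is traced through $t_p-(r+1)M$ by the concatenations $\omega_v\pi_u\in\Omega_{j_r+1}\subseteq\Omega_g$.

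Its replacement is therefore defined, and Lemma 1 gives $j_{r+1}\le g-1$. If the replacement is novel, then $j_{r+1}=j_r+1$, as required. If not, each of its rows equals, through $t_p$, a row of an earlier replacement. Its walks can then be chosen in $\Omega_{j_r}$. This completes the induction.

*Step 4: conclusion.* The replacements of all records within distance $3d$ of $X|_{t_p}$ form a connected coherent admissible family containing $X|_{t_p}$. By Lemma 1, each is within distance $d$ of $X|_{t_p}$. Truncating at $t_{p-1}$ gives $\Sigma_p^{3d}(X)=\Sigma_p^d(X)$. Condition (C) supplies a common acceptable output. ∎

**Lemma 3.** *Let $X,X'$ be records of length $t_p$ at distance at most $2d$, and let $X$ be settled at $q\le p$. Then:*

*(i) $y_q(X)$ is acceptable for $X'$;*

*(ii) if $X'$ is settled at $q'\le p$, then $y_q(X)=y_{q'}(X')$.*

**Proof.** Use induction on $p$, the case $p=0$ being empty. Truncation at $t_{p-1}$ proves (i) when $q<p$, and (ii) when $q,q'<p$. Since (ii) is symmetric, we may assume $q=p$.

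Put $\Sigma=\Sigma_p^d(X)=\Sigma_p^{3d}(X)$. It contains $X'|_{t_{p-1}}$. Any two of its members are at distance at most $2d$, so the induction hypothesis applies to them.

For (i), either $y_p(X)$ was chosen to be acceptable for all of $\Sigma$, or it was inherited from a member of $\Sigma$. In the second case it is acceptable for $X'$ by induction.

For (ii) with $q'<p$, the set $\Sigma$ contains a record settled earlier, namely $X'|_{t_{p-1}}$. Thus $y_p(X)$ is inherited from a member of $\Sigma$, and it equals $y_{q'}(X')$ by induction.

For (ii) with $q'=p$, the triangle inequality gives $\Sigma_p^d(X')\subseteq\Sigma_p^{3d}(X)=\Sigma_p^d(X)$. The reverse inclusion follows in the same way. Equal sets give equal outputs. ∎

**Lemma 4.** *If no signature of a normal agent is forged, all normal agents accept the same certificates in Algorithm 2, including those of all normal agents.*

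**Proof.** Let $i,j$ be normal. The set $\mathcal K_i^r$ is conflict-free because $r\le2d-r$. It contains every normal certificate, since these arrive in the first phase and have no conflicting ones. By Lemma 1, $|Y_i^r|\le d$. Also, $Y_i^r$ contains all true identities.

Let $r<d$ and $c\in\mathcal K_i^r$. Agent $j$ holds $c$ after phase $r+1$. If $j$ held a conflicting certificate after phase $2d-r-1$, then $i$ would hold it after phase $2d-r$, which is excluded. Hence
$$\mathcal K_i^r\subseteq\mathcal K_j^{r+1}\quad\text{and}\quad Y_i^r\subseteq Y_j^{r+1}. \tag{4}$$

In Step 4, all normal agents accept all normal certificates after the first phase. Suppose $i$ first accepts some other certificate after phase $r$. It then holds $r$ endorsements from identities in $Y_i^r$ other than its own, so $r\le d-1$. It adds its own endorsement. One phase later, $j$ holds the certificate and these $r+1$ endorsements. By (4), all their signers lie in $Y_j^{r+1}$, so $j$ accepts. ∎

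**Theorem 1.** *Let $\mathcal G$ be $(F+1)$-connected. In each of Models M and B, a specification is solvable if and only if (C) holds. When it holds, Algorithm 1 solves it in $T_{\rm M}=M^{O(Fg)}$ steps in Model M, and Algorithm 2 solves it in $3gM^2+1$ steps in Model B.*

**Proof.** *Sufficiency in Model M.* The actual run is a record $X^*$, so each normal agent has a record to choose. Its choice is adjacent to $X^*$. By Lemma 2, both records are settled at some index at most $P$. By Lemma 3, the agent's output equals the first settled value of $X^*$, and this value is acceptable for $X^*$.

*Sufficiency in Model B.* Forgery has negligible probability. In its absence, Lemma 4 shows that all normal agents obtain the same family in Step 5. This family is connected, coherent and admissible, and it contains the true configuration. Condition (C) applies.

*Necessity.* We use the method of combining executions from [6], in its broadcast form [3]. Take any protocol and a family $\mathcal W$ violating (C). Create one process for each identity, with that identity's input and with independent random bits. At time $0$, every process sends the first message prescribed for its label. Afterwards, a process that belongs to some core follows the protocol and listens to its neighbors in that configuration. Coherence makes these neighbors well defined. All other processes send default messages.

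Fix $(\iota,H)\in\mathcal W$. The processes $\iota(H)$ experience a legitimate run on $\mathcal G$ with normal set $H$. To produce it, the attacker simulates all the other processes, using the broadcasts it hears and the data of the attacked agents. Each $v\notin H$ then broadcasts the messages of the process $\iota(v)$. This attack starts at time $1$ and is allowed in both models.

If all these runs were correct, adjacent members would have equal outputs, because they share a normal process. By connectedness, one output would be acceptable for all of $\mathcal W$, a contradiction. Thus some run always fails, and one of the runs fails with probability at least $1/|\mathcal W|$. ∎

The necessity proof does not use the connectivity of $\mathcal G$. In Model M it also applies to outputs that depend on an agent's entire infinite history.

### 5.2 Optimal deviation analysis

**Theorem 2.** *Let $\kappa\ge1$. The following statements hold in each of Models M and B.*

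*(a) If $\kappa>F$, deviation $\gamma$ is solvable on every $\kappa$-connected graph if and only if*
$$\gamma\ge\frac\delta2\Big\lfloor\frac{\kappa}{\kappa-F}\Big\rfloor .$$
*If $\kappa\le F$, there is a $\kappa$-connected graph on which no finite deviation is solvable.*

*(b) Genuine input is solvable on every $\kappa$-connected graph if and only if $\kappa>3F/2$.*

*Both statements remain true with "$\kappa$-robust" in place of "$\kappa$-connected".*

**Proof.** *Sufficiency.* We verify (C). List a connected coherent admissible family as in Lemma 1.

For (a), fix a coordinate. The inputs of $W_0$ lie in an interval of length at most $\delta$. A novel member has inputs in an interval of length at most $\delta$ that contains an earlier input. It therefore increases the total range by at most $\delta$. Other members add no inputs. The final range has length at most $g\delta$, and the vector of coordinate midpoints has deviation at most $g\delta/2$.

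For (b), $\kappa>3F/2$ implies $g\le2$, so at most one member is novel. If none is, all members have the same identities. If one is, it shares an identity with an earlier member, and hence with $W_0$. The label of this identity then has only one identity in the whole family. Its input is acceptable for every member.

*Necessity.* Define $\mathcal G_\kappa$ as follows. Start with a complete graph on $C_0\cup C_1$, where $C_0$ and $C_1$ are disjoint sets of size $\kappa$. Add a vertex $b_0$ adjacent to all of $C_0$ and a vertex $b_1$ adjacent to all of $C_1$.

This graph is $\kappa$-robust. Consider two disjoint nonempty vertex sets. If one contains no clique vertex, it contains $b_0$ or $b_1$, which has $\kappa$ neighbors outside it. Otherwise, one of them contains between $1$ and $\kappa$ clique vertices, each with at least $\kappa$ neighbors outside it.

Let $h=g$ if $\kappa>F$, and let $h\ge1$ be arbitrary otherwise. Take disjoint sets of identities $D_0,\dots,D_h$. Here $D_j$ is a copy of $C_0\cup\{b_0\}$ for even $j$, and of $C_1\cup\{b_1\}$ for odd $j$. Call $a_j$ of the clique identities in $D_j$ *left*, and the other $\kappa-a_j$ *right*, where
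$$a_j=j\max\{\kappa-F,0\}\quad(j<h),\qquad a_h=\kappa.$$

For $0\le j<h$, let $W_j$ have the identities $D_j\cup D_{j+1}$. Its core consists of the two $b$-identities, the right identities of $D_j$, and the left identities of $D_{j+1}$. The number of identities outside its core is
$$a_j+\kappa-a_{j+1}\le F.$$
For $j=h-1$ and $\kappa>F$, this uses $(g-1)(\kappa-F)\le F$.

Each clique identity lies in at most one core, and each $b$-identity has all its neighbors in its own $D_j$. Thus the family is coherent. Consecutive members share a core $b$-identity, so it is connected.

For (a), give every identity in $D_j$ the input $j\delta\mathbf 1$. All members are admissible. A common acceptable output is within $\gamma$ of both $0$ and $h\delta\mathbf 1$, so $\gamma\ge h\delta/2$.

For (b), if $\kappa\le3F/2$ we have, or may choose, $h\ge3$. Give $D_0$ and $D_1$ the input $0$, and give all other identities the input $\mathbf 1$. Then $W_0$ accepts only $0$, whereas $W_{h-1}$ accepts only $\mathbf 1$.

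In both cases, the necessity argument of Theorem 1 completes the proof. ∎

### 5.3 Recursive feasibility and consensus analysis

**Theorem 3.** *Consider (2) on a $\kappa$-connected graph with $\kappa>F$, in Model M or B. Suppose $\|x_u(0)-x_v(0)\|\le\delta$ for all $u,v$, and*
$$A^T\{e:\|e\|\le g\delta/2\}\subseteq\mathcal C_i^N\quad\text{for all }i, \tag{5}$$
*where $T$ is the decision time in Algorithm 3. Then, under that algorithm, each normal agent has a feasible $\mathcal P_i$ at all $t\ge T$ and satisfies its input constraint at all times. Moreover, $x_i(t)-x_j(t)\to0$ for all normal $i,j$. In Model B these conclusions hold for rational initial states, except with negligible probability.*

*Condition (5) holds for every $N$ if $\delta$ is sufficiently small. If $\rho(A)\le1$, it holds for every $\delta$ once $N$ is sufficiently large.*

**Proof.** By Theorems 1 and 2, the normal agents obtain a common $y$ with $\|x_i(0)-y\|\le g\delta/2$. Since $e_i(T)=A^T(x_i(0)-y)$, condition (5) gives feasibility at time $T$.

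Given an optimal solution at time $t$, drop its first term and append $0$. The result is feasible at $t+1$, because $\mathcal T$ is invariant and $K\mathcal T\subseteq\mathcal U_i$. This proves recursive feasibility and constraint satisfaction.

The same candidate shows that the optimal cost decreases by at least $\|c_0^*(t)\|_\Psi^2$, so $c_0^*(t)\to0$. Now
$$e_i(t+1)=(A+BK)e_i(t)+Bc_0^*(t)$$
and $\rho(A+BK)<1$ imply $e_i(t)\to0$. Hence $x_i-x_j=e_i-e_j\to0$.

The claim for small $\delta$ follows from $\mathcal T\subseteq\mathcal C_i^N$. If $(A,B)$ is stabilizable and $\rho(A)\le1$, every state can be driven asymptotically to zero with inputs in any prescribed neighborhood of zero [13]. The sets of states that can be steered into the interior of $\mathcal T$ in $N$ steps are then open, increase with $N$, and cover $\mathbb R^n$. Compactness gives (5) for large $N$. ∎

We make three remarks on these results.

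1) **The factor $g$ is a limit on control.** Consider $x_i(t+1)=ax_i(t)+u_i(t)$ with $a>1$ and $|u_i|\le1$, in Model M. Under any controller, $a^{-t}x_i(t)$ converges to a point within $1/(a-1)$ of $x_i(0)$. Consensus makes these limits equal. Treating them as outputs in the necessity proof shows that consensus on $\mathcal G_\kappa$, from all initial states of spread at most $\delta$, requires
$$g\delta/2\le 1/(a-1).$$
Theorem 3 applies, with large $N$, when $g\delta/2<a^{-T}/(a-1)$. The gap is the growth of the plant during communication.

2) **Malicious attacks may start at time zero.** Under (3), a false first message is simply another input. Change the specification so that only the normal inputs must be within $\delta$ of each other. In a connected coherent family, any two core identities are joined by a sequence of at most $d$ identities in which consecutive ones share a core. Thus (C) holds with $\gamma=d\delta/2$. In Model M, Theorem 3 therefore holds without an attack-free broadcast, with $d$ in place of $g$ in Algorithm 3 and in (5).

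3) **Comparison and cost.** The lower bound of [3] concerns the stronger requirement that the output be a normal agent's input. Theorem 2 gives the exact worst-case loss below that connectivity threshold. Both of our algorithms relay information over several hops. Algorithm 1 uses very long messages and should be read as a solvability result. Algorithm 2 has polynomially many rounds, but it enumerates candidate attack sets and forwards all validly signed traffic.

## 6 Examples

**Example 1: Six oscillators.** The first example in [1] has $A=[0,1;-1,0]$, $B=[0.5;0.5]$, $|u_i|\le0.5$ and $F=2$. Its graph consists of the triangles $\{1,2,3\}$ and $\{4,5,6\}$, joined by a perfect matching. The two triangles show that it is not even $2$-robust. It also fails the condition of [3], which requires connectivity $4$.

The graph is nevertheless $3$-connected, so $g=3$. The pair $(A,B)$ is controllable and $\rho(A)=1$. For any known $\delta$ and a sufficiently long horizon, Theorem 3 gives constrained consensus against any two attacked agents. The common trajectory starts within $3\delta/2$ of each normal initial state.

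**Example 2: The value of additional connectivity.** For $F=6$, Theorem 2 gives the following worst-case guarantees.

| Connectivity $\kappa$ | $\le6$ | $7$ | $8$ | $9$ | $10$–$12$ | $\ge13$ |
|---|---|---|---|---|---|---|
| Optimal $\gamma/\delta$ | $\infty$ | $7/2$ | $2$ | $3/2$ | $1$ | $1/2$ |
| Genuine input on all such graphs | no | no | no | no | yes | yes |

## 7 Conclusion

On a known undirected graph with at most $F$ attacked agents and one attack-free broadcast, connectivity $F+1$ suffices for exact agreement with bounded deviation. This holds deterministically against malicious agents, and with self-generated keys against polynomial-time Byzantine agents. One condition characterizes solvability in both settings, and it yields the exact worst-case deviation at every connectivity. Constrained consensus follows for stabilizable agents, from sufficiently close initial states when they are unstable.

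Directed graphs, locally bounded attacks, and a deterministic algorithm with polynomial communication remain to be studied.

## References

[1] H. Wei, K. Zhang, H. Zhang, Y. Shi. Resilient and constrained consensus against adversarial attacks: A distributed MPC framework. arXiv:2311.05935, 2023.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE J. Sel. Areas Commun.* 31(4), 2013.

[3] M. S. Khan, S. S. Naqvi, N. H. Vaidya. Exact Byzantine consensus on undirected graphs under local broadcast model. *PODC*, 2019. arXiv:1903.11677.

[4] M. Franklin, R. N. Wright. Secure communication in minimal connectivity models. *J. Cryptology* 13(1), 2000.

[5] D. Dolev. The Byzantine generals strike again. *J. Algorithms* 3(1), 1982.

[6] M. J. Fischer, N. A. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1(1), 1986.

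[7] D. Dolev, H. R. Strong. Authenticated algorithms for Byzantine agreement. *SIAM J. Comput.* 12(4), 1983.

[8] N. H. Vaidya, L. Tseng. Byzantine consensus in directed graphs with message authentication. arXiv:2605.11309, 2026.

[9] L. Subramanian, R. H. Katz, V. Roth, S. Shenker, I. Stoica. Reliable broadcast in unknown fixed-identity networks. *PODC*, 2005.

[10] S. Goldwasser, S. Micali, R. L. Rivest. A digital signature scheme secure against adaptive chosen-message attacks. *SIAM J. Comput.* 17(2), 1988.

[11] M. Andrychowicz, S. Dziembowski. PoW-based distributed cryptography with no trusted setup. *CRYPTO*, 2015.

[12] L. Chisci, J. A. Rossiter, G. Zappa. Systems with persistent disturbances: Predictive control with restricted constraints. *Automatica* 37(7), 2001.

[13] Y. Yang, E. D. Sontag, H. J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. *Systems & Control Letters* 30(5), 1997.
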